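# Newton's method for generalized equations without metric regularity: a sharp logarithmic law

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Newton's method for $y\in f(x)+F(x)$ in $\mathbb R^n$, $n\ge3$, where $f$ is of class $C^{1,1}$ and $F$ is any maximal monotone mapping. The sum $f+F$ need be neither monotone nor metrically regular. For starting points and right-hand sides in the unit ball, we prove Kantorovich-type and Smale-type theorems for the least-change Newton iteration, with an arbitrary number $\tau\ge2$ in place of the regularity modulus. They hold for every $y$ outside a set of measure at most $C(\log\tau)^{-n/(n-1)}$, where $C$ depends only on $n$, $\|f(0)\|$ and the Lipschitz constant of $f$. This order is optimal over the class. The main tool is a sharp quantitative Sard theorem for Lipschitz maps of $\mathbb R^n$.

## 1. Introduction

Newton's method converges quadratically near a nondegenerate zero, but that zero is unknown when the computation starts. The theorem of Kantorovich and the point estimates of Smale [20] answer this difficulty: they recognize a good starting point from data at or near that point.

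Following Robinson's work on strong regularity [17], Josephy [13] extended the method to generalized equations

$$y\in f(x)+F(x).\tag{1.1}$$

Only $f$ is linearized, so that $x_{k+1}$ solves

$$y\in f(x_k)+Df(x_k)(x_{k+1}-x_k)+F(x_{k+1}).\tag{1.2}$$

Local convergence was proved by Bonnans [4] under semistability and hemistability, and by Dontchev [8] under metric regularity. Adly, Ngai and Nguyen [1] carried over both Kantorovich's and Smale's theories. For other semilocal results, see [6,16,19].

The tests in [1] require $Df(x)+F$ to be metrically regular, with a known modulus $\tau$, on a region around $x$. This is not information at one point, and it can fail everywhere (Example 3.7). It is natural to ask how often a small residual signals a good starting point when nothing is known about regularity.

For tame mappings, the Sard theorems of Ioffe [11] and of Drusvyatskiy, Ioffe and Lewis [10] give regularity for almost every $y$. For a fixed maximal monotone $F$, the area formula shows that almost every $y$ has only nondegenerate solutions, in a pointwise sense. Neither fact gives a threshold valid for all $F$. Yomdin's quantitative Sard theorem [21] requires more than Lipschitz smoothness. The quantitative theory of Lipschitz maps [2,12] gives bi-Lipschitz pieces, but does not say whether a nearly attained value is attained.

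The present paper determines the answer, up to constants, for maximal monotone $F$, bounded data and $n\ge3$. In the worst case, the right-hand sides for which a residual $\le\varepsilon$ can be misleading have measure of order

$$\big(\log(1/\varepsilon)\big)^{-n/(n-1)}.$$

For all other right-hand sides, every point of the unit ball with such a residual starts a quadratically convergent Newton sequence. To our knowledge, the upper and lower bounds are both new, even for a single Lipschitz equation.

Section 2 fixes the notation. Section 3 gives the theorems on Newton's method. They rest on a theorem of Sard's type, proved in Section 4, and on the construction in Section 5.

## 2. Preliminaries

We write $\mathbb B$ for the closed Euclidean unit ball, $\mathbb B[x,r]$ for a closed ball, and $|A|$ for Lebesgue outer measure. For $n\ge2$, put $q=n/(n-1)$. Unless stated otherwise, $C$ and $c$ are positive constants depending only on $n$.

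A *box* is a product of nondegenerate compact intervals. For a continuous map $H$, a box $B$ *captures* $y$ if $y\notin H(\partial B)$ and the Brouwer degree $\deg(H,B,y)$ is nonzero. It does so *with margin* $\rho$ if moreover $d(y,H(\partial B))>\rho$. In that case, every continuous map within $\rho$ of $H$ on $B$ takes the value $y$ in $B$.

Let $Q_0=[0,1]^n$, and let $\mathcal D(Q)$ be the family of closed dyadic subcubes of $Q$. A cube $R$ has side $\ell(R)$, centre $z_R$ and concentric dilates $sR$. The mean of $u$ on $R$ is $\langle u\rangle_R$.

A *tree* is a family of dyadic cubes that has a largest element $Q$, its *top*, and contains every dyadic cube between a member and $Q$. Its *stopping cubes* are the maximal cubes of $\mathcal D(Q)$ outside the tree.

We use two known results.

**Theorem 2.1** (Minty [15]). *If $F$ is maximal monotone, then $J=(I+F)^{-1}$ and $I-J$ are 1-Lipschitz on $\mathbb R^n$, and $\operatorname{gph}F=\{(Jz,z-Jz):z\in\mathbb R^n\}$.*

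**Theorem 2.2** (Dorronsoro [9]). *Let $H:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, and let $\Omega(R)$ be the infimum of $\ell(R)^{-1}\langle\|H-A\|\rangle_{3R}$ over affine maps $A$. Then $\sum_{R\in\mathcal D(Q_0)}\Omega(R)^2|R|\le C$.*

Call $R$ *$\varepsilon$-flat* if some affine map is within $\varepsilon\ell(R)$ of $H$ on $3R$. An optimal $A$ is $C$-Lipschitz, so a cube that is not $\varepsilon$-flat has $\Omega(R)\ge c\varepsilon^{n+1}$. Hence, for $0<\varepsilon<1$,

$$\sum_{R\in\mathcal D(Q_0)\text{ not }\varepsilon\text{-flat}}|R|\le C\varepsilon^{-2n-2}.\tag{2.1}$$

For $L\ge1$, let $\mathcal P(n,L)$ be the class of pairs $(f,F)$ in which $f:3\mathbb B\to\mathbb R^n$ is $L$-Lipschitz, $\|f(0)\|\le L$, and $F$ is maximal monotone. The *residual* is $r_y(x)=d\big(y,f(x)+F(x)\big)$.

**Definition 2.3.** Let $\tau\ge2$. A point $y\in\mathbb B$ is *$\tau$-stable* if the following holds. Whenever $x\in2\mathbb B$, $0<\rho\le1/\tau$ and $r_y(x)\le\rho$, and $g$ is continuous with $\|g-f\|\le\rho$ on $\mathbb B[x,\tau\rho]$, the inclusion $y\in g(u)+F(u)$ has a solution $u\in\mathbb B[x,\tau\rho]$.

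With $g=f$, this gives a linear error bound at every point of $2\mathbb B$ with residual at most $1/\tau$.

A *least-change Newton sequence* is one in which $x_{k+1}$ is a solution of (1.2) nearest to $x_k$; compare [16].

## 3. Theorems of Kantorovich's and Smale's type

Our main result measures the right-hand sides that are not stable.

**Theorem 3.1.** *Let $n\ge3$ and $L\ge1$. For every $\tau\ge2$,*

$$\frac{c(n)}{(\log\tau)^{n/(n-1)}}\le\sup_{(f,F)\in\mathcal P(n,L)}\big|\{y\in\mathbb B:\ y\text{ is not }\tau\text{-stable}\}\big|\le\frac{C(n,L)}{(\log\tau)^{n/(n-1)}}.$$

**Proof.** We use Theorems 4.1 and 5.1, which are proved below. Extend $f$ by composing it with the projection onto $3\mathbb B$. The normal map $H=f\circ J+I-J$ (cf. [18]) is $(L+1)$-Lipschitz.

Let $y,x,\rho,g$ be as in Definition 2.3. Choose $v\in F(x)$ with $\|f(x)+v-y\|\le\rho$, and set $z=x+v$. Then $Jz=x$ and $\|H(z)-y\|\le\rho$. Also $z$ lies in the cube of side $s=6L+8$ centred at $0$.

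Map this cube onto $Q_0$, divide $H$ by $s(L+1)$, and apply Theorem 4.1 with $t=\tau$. Outside a fixed set of measure at most $C(n,L)(\log\tau)^{-q}$, the point $y$ is captured with margin $\rho$ by a box $B\subset\mathbb B[z,\tau\rho]$. Since $J(B)\subset\mathbb B[x,\tau\rho]$, the map $g\circ J+I-J$ is within $\rho$ of $H$ on $B$. It therefore takes the value $y$ at some $w\in B$, and $u=Jw$ is the required solution.

For the lower bound, take $H$ from Theorem 5.1 with $\varepsilon=1/\tau$, and put $f=-I$, $F=I+H$. The map $F$ is continuous and monotone, hence maximal monotone. The values given by Theorem 5.1 admit a residual at most $1/\tau$ but no solution. □

In the next two theorems, $(f,F)\in\mathcal P(n,L)$, $f$ is of class $C^1$, $y$ is $\tau$-stable, $x_0\in\mathbb B$, and

$$\beta:=\tau\,r_y(x_0)\le\tfrac12 .$$

**Theorem 3.2.** *Suppose that $Df$ is $\Lambda$-Lipschitz on $\mathbb B[x_0,2\beta]$ and that $\tau\Lambda\beta\le1$. Then every least-change Newton sequence from $x_0$ is well defined and converges to a solution $\xi$ of (1.1). Moreover,*

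$$r_y(x_{k+1})\le\tfrac12\Lambda\tau^2r_y(x_k)^2,\qquad\|x_k-\xi\|\le4\beta\,2^{-2^k}.\tag{3.1}$$

**Proof.** Put $\beta_k=\tau r_y(x_k)$. We show by induction that $\beta_k\le2\beta\,2^{-2^k}$ and $\|x_{k+1}-x_k\|\le\beta_k$. Since $\sum_k2^{-2^k}<1$, these bounds keep $\mathbb B[x_k,\beta_k]$ inside $\mathbb B[x_0,2\beta]\subset2\mathbb B$.

If $\beta_k=0$, the sequence is constant from then on. Otherwise, let $g$ be the linearization of $f$ at $x_k$. On $\mathbb B[x_k,\beta_k]$,

$$\|g-f\|\le\Lambda\beta_k^2/2\le r_y(x_k).$$

By stability, (1.2) has a solution in this ball. Its solution set is closed, so nearest solutions exist and lie in the ball. For any of them, $r_y(x_{k+1})\le\Lambda\beta_k^2/2$, whence $\beta_{k+1}\le\beta_k^2/(2\beta)$. This completes the induction.

Summing the steps gives (3.1). The limit solves (1.1) because $\operatorname{gph}F$ is closed. □

**Theorem 3.3.** *Suppose that $f$ is analytic on a neighborhood of $\mathbb B[x_0,2\beta]$, and put*

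$$\gamma=\sup_{k\ge2}\Big(\tau\Big\|\frac{D^kf(x_0)}{k!}\Big\|\Big)^{1/(k-1)}.$$

*If $\beta\gamma\le0.15$, the conclusions of Theorem 3.2 hold with $\Lambda=2\gamma\tau^{-1}(1-2\beta\gamma)^{-3}$.*

**Proof.** The Taylor series at $x_0$ converges to $f$ on $\mathbb B[x_0,2\beta]$. On that ball,

$$\tau\|D^2f\|\le\sum_{k\ge2}k(k-1)\gamma^{k-1}(2\beta)^{k-2}=\tau\Lambda .$$

Finally, $\tau\Lambda\beta\le0.3/0.7^3<1$. □

Call $x_0$ an *approximate solution* if every least-change Newton sequence from $x_0$ is well defined and satisfies $\|x_k-\xi\|\le2^{-2^k}$ for some solution $\xi$.

**Corollary 3.4.** *Let $n\ge3$ and $L\ge1$. Consider the pairs in $\mathcal P(n,L)$ for which $Df$ is $L$-Lipschitz. For each pair, take the measure of the set of $y\in\mathbb B$ such that some $x_0\in\mathbb B$ with $r_y(x_0)\le\varepsilon$ is not an approximate solution. For small $\varepsilon$, the supremum of these measures is comparable to $(\log(1/\varepsilon))^{-n/(n-1)}$, with constants depending only on $n$ and $L$.*

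**Proof.** Apply Theorems 3.1 and 3.2 with $\tau=\varepsilon^{-1/3}$. For the lower bound, use the pair from the proof of Theorem 3.1 with $\tau=1/\varepsilon$. □

**Remark 3.5.** The quantities $\beta$ and $\gamma$ are those of [1, Theorem 4.7]. There, $\tau$ is a modulus of metric regularity. Here, it is a free parameter that fixes the size of the exceptional set. That set does not depend on the starting point.

**Remark 3.6.** Let $\tau(y)$ be the infimum of the $\tau$ for which $y$ is $\tau$-stable. Then $\log\tau(y)$ measures the loss of precision between residual and error. Since $1<q<2$, Theorem 3.1 shows that its mean over $\mathbb B$ (as an upper integral) is bounded uniformly on $\mathcal P(n,L)$, while its second moment is not.

**Example 3.7.** Let $A\subset\mathbb R$ be measurable, with $0<|A\cap U|<|U|$ for every bounded open interval $U$. Put $\phi(s)=\int_0^s(2\cdot1_A-1)$ and

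$$H(x)=(\phi(x_1),x_2,\dots,x_n),\qquad f(x)=(\sin x_i-2x_i)_{i\le n},\qquad F=H-f.$$

Then $f$ is analytic and $F$ is the gradient of a convex function. The local extrema of $\phi$ are dense, so $f+F=H$ is nowhere metrically regular. Neither is $Df(x)+F$ at $x$, since metric regularity is unaffected by adding a $C^1$ map with zero derivative at $x$. Thus the theorems of [1] apply at no point. The results above do apply, and the range of $H$ has nonempty interior.

## 4. A theorem of Sard's type

**Theorem 4.1.** *Let $n\ge3$, let $H:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, and let $t\ge2$. Let $E$ be the set of $y$ for which there are $x\in Q_0$ and $\rho\in(0,1/t]$ such that*

1. *$\|H(x)-y\|\le\rho$;*
2. *no box contained in $\mathbb B[x,t\rho]$ captures $y$ with margin $\rho$.*

*Then $|E|\le C(\log t)^{-n/(n-1)}$.*

The proof needs two lemmas. The first is a corona decomposition in the manner of David and Semmes [7]. What matters for us is the first power of $\lambda$ in its last assertion.

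**Lemma 4.2.** *Let $n\ge2$, let $H:\mathbb R^n\to\mathbb R^n$ be 1-Lipschitz, and let $0<\lambda\le1$. Then $\mathcal D(Q_0)$ is the disjoint union of a family $\mathcal B$ and of trees. The cubes of $\mathcal B$ and the tops of the trees have total volume at most $C\lambda^{-2}$.*

*Each tree $\mathcal S$ has a $C$-Lipschitz map $G:\mathbb R^n\to\mathbb R^n$ with $\|H-G\|\le C\ell(R)$ on every $R\in\mathcal S$, and is of one of two types:*

*(a) $G$ is $C_0\lambda$-Lipschitz;*

*(b) for some $i$, $j$ and sign, $\pm\big(G_i(z+se_j)-G_i(z)\big)\ge\lambda s/(4n)$ for all $z$ and all $s>0$.*

*The tops of type (a) have total volume at most $C_0/\lambda$. Here $C_0=C_0(n)$.*

**Proof.** Matrices carry the Hilbert–Schmidt norm. Put

$$a(R,A)=\sup_\phi\big\|\langle\phi\,(DH-A)\rangle_R\big\|,\qquad A_R=\langle DH\rangle_R,\qquad b(R)=a(R,A_R),$$

where $\phi$ runs over real affine functions with $|\phi|\le1$ on $R$. An admissible $\phi$ is also admissible on each child of $R$. So $a(\cdot,0)$ is a dyadic submartingale with values in $[0,\sqrt n]$.

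Let $d_k$ be the difference between the dyadic averages of $DH$ at generations $k+1$ and $k$. If $R$ has generation $k$, then $\phi$ is within $2^{-j}$ of its mean on each subcube of generation $k+j$. Hence $b(R)\le\sum_{j\ge0}2^{-j}\langle\|d_{k+j}\|\rangle_R$. By Cauchy–Schwarz and orthogonality,

$$\sum_Rb(R)^2|R|\le4n.\tag{4.1}$$

Let $\theta=\theta(n)\le1/2$ be a small constant, fixed below. Starting from $Q=Q_0$, define a tree $\mathcal T$ with top $Q$ by the following rules, and repeat in its stopping cubes.

- If $a(Q,0)\le\lambda$, put $A=0$ and $\eta=2\lambda$. Take the largest tree on which $a(R,0)\le2\lambda$.
- If $a(Q,0)>\lambda$ and $b(Q)\le\theta\lambda$, put $A=A_Q$ and $\eta=2\theta\lambda$. Take the largest tree on which $b(R)\le\theta\lambda$ and $\|A_R-A\|\le\theta\lambda$. Here $\|A\|\ge\lambda/2$.
- Otherwise, take $\mathcal T=\{Q\}$.

In the first two cases, $a(R,A)\le\eta$ on $\mathcal T$.

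Between two nested tops of the first kind, $a(\cdot,0)$ crosses $[\lambda,2\lambda]$ upwards. By Doob's upcrossing inequality, these tops have total volume at most $1+\sqrt n/\lambda$, and so do their stopping cubes.

Every other top $W\ne Q_0$ is a stopping cube of a tree with some top $Q$, and satisfies one of

$$b(W)>\theta\lambda,\qquad b(\text{parent of }W)>\theta\lambda,\qquad\|A_W-A_Q\|>\theta\lambda .$$

By (4.1) and the orthogonality of martingale increments between stopping times, the total volume of all tops is at most $C\lambda^{-2}$.

Call $R\in\mathcal T$ *interior* if all dyadic cubes of the same size that touch $R$ belong to $\mathcal T$. Any other cube of $\mathcal T$ touches the boundary of $Q$, or of a stopping cube at least as large as itself. By a geometric series, such cubes have total volume at most $C|Q|$. Put them in $\mathcal B$.

Split the interior cubes into maximal trees $\mathcal S$. Their tops are children of non-interior cubes of $\mathcal T$, so they too have total volume at most $C|Q|$. This gives both volume bounds.

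It remains to construct $G$. Put $h(z)=H(z)-Az$. If $R$ and $R'=R+\ell e_j$ are in $\mathcal T$ and have side $\ell$, then

$$\langle h\rangle_{R'}-\langle h\rangle_R=\ell\langle\phi\,\partial_jh\rangle_R+\ell\langle\phi'\partial_jh\rangle_{R'},$$

with affine weights $\phi,\phi'$ taking values in $[0,1]$. This has norm at most $2\eta\ell$. So the mean of $h$ on an interior cube $R$ differs by at most $2n\eta\ell(R)$ from its mean on any neighbor, and hence from its mean on the parent.

Given $R,R'\in\mathcal S$, pass to their smallest ancestors of equal size that meet. This gives

$$\|\langle h\rangle_R-\langle h\rangle_{R'}\|\le C_1\eta\big(\ell(R)+\ell(R')+\|z_R-z_{R'}\|\big),$$

with $C_1$ independent of $\theta$. Define

$$g_i(z)=\inf_{R\in\mathcal S}\big\{\langle h_i\rangle_R+C_1\eta\,(\ell(R)+\|z-z_R\|)\big\}.$$

Each $g_i$ is $C_1\eta$-Lipschitz, and $|g_i-\langle h_i\rangle_R|\le C\eta\ell(R)$ on every $R\in\mathcal S$. Take $G(z)=Az+g(z)$.

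Trees from the first rule satisfy (a). For the second rule, some entry of $A$ has modulus at least $\lambda/(2n)$, so (b) holds once $2C_1\theta\le1/(4n)$. □

We now measure how often nearly attained values fail to be captured. Let $R$ have side $\ell$, and let $\varepsilon>0$. Define

$$\nu_R(y)=(2\varepsilon\ell)^{-n}\big|\{x\in R:\|H(x)-y\|_\infty\le\varepsilon\ell\}\big|,$$

so that $\int\nu_R=|R|$. A *random box* in $R$ is obtained by choosing its $2n$ endpoints independently and uniformly on the corresponding sides of $R$. Let $P_R(y)$ be the probability that it captures $y$. Given $N>0$ and $p\in(0,1]$, put

$$\Delta_R(H;N,\varepsilon)=\int\min(\nu_R,N)\,(1-P_R/p)_+\,dy\le|R|.$$

A change of variables gives

$$\Delta_R(\mu H;N,\varepsilon)=\Delta_R(H;\mu^nN,\varepsilon/\mu).\tag{4.2}$$

Also, $\Delta_R/|R|$ is unchanged when the domain and the target are dilated by the same factor. Finally, let

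$$\Gamma_n(N,\varepsilon)=N^{\max(3/5,\,1-1/n)}+N^{3/5}\log(e/\varepsilon).$$

**Lemma 4.3.** *For $n\ge1$ and $\delta\in(0,1)$ there are $p,\kappa,C_*>0$ with the following property. If $H:\mathbb R^n\to\mathbb R^n$ is 1-Lipschitz, $N>0$, $0<\varepsilon\le1$ and $\varepsilon N\le\kappa$, then*

$$\sum_{R\in\mathcal D(Q_0)}\big(\Delta_R(H;N,\varepsilon)-\delta|R|\big)_+\le C_*\Gamma_n(N,\varepsilon).\tag{4.3}$$

**Proof.** We use induction on $n$.

Let $n=1$. Let $u\le v$ be quantiles of $H$ on $R$ of orders $\delta/4$ and $1-\delta/4$. For $u<y<v$, the endpoints of a random interval have values on opposite sides of $y$ with probability at least $p:=\delta^2/8$. The mass of $\nu_R$ outside $[u-\varepsilon\ell,v+\varepsilon\ell]$ is at most $\delta|R|/2$. The two remaining intervals contribute at most $2N\varepsilon|R|$. So $\Delta_R\le\delta|R|$ if $\kappa=\delta/4$.

Now let $n\ge2$. Fix $\lambda=\lambda(n)$ so small that $\mu:=C_0\lambda$ satisfies

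$$\mu\le\tfrac12,\qquad(C_0/\lambda)\,\mu^{6/5}\le\tfrac12.\tag{4.4}$$

Since $|\operatorname{supp}\nu_R|\le C|R|$, there is $N_*=N_*(n,\delta)>0$ such that the sum in (4.3) vanishes for $N\le N_*$. So assume $N>N_*$. Then $\varepsilon\le\kappa/N_*$ is as small as we wish, once $\kappa$ is small.

Apply Lemma 4.2. Let $\mathcal S$ be one of the trees, with top $Q$ and map $G$.

*Step 1: replacing $H$ by $G$.* On a stopping cube $W$ we have $\|H-G\|\le C\ell(W)$. Elsewhere in $Q$ we have $H=G$. For $R\in\mathcal S$, it follows that

$$\int|\nu_R^H-\nu_R^G|\le C\sum_{W\subset R}|W|\min\Big(1,\frac{\ell(W)}{\varepsilon\ell(R)}\Big).$$

Summed over $R\in\mathcal S$, this is at most $C\log(e/\varepsilon)|Q|$.

Suppose a box $B\subset\operatorname{int}R$ captures $y$ for exactly one of $H$ and $G$. By homotopy invariance, $y\in[H(z),G(z)]$ for some $z\in\partial B$. So either $y$ lies in the null set $H(\partial B)$, or $y\in\mathbb B[H(z_W),C\ell(W)]$ for some $W\subset R$ that meets $\partial B$. A given $W$ meets $\partial B$ with probability at most $2n\ell(W)/\ell(R)$. Therefore

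$$\int\min(\nu_R^H,N)\,|P_R^H-P_R^G|\le C\sum_{W\subset R}\frac{\ell(W)}{\ell(R)}\min(|R|,N|W|).$$

For fixed $W$, the sum over its ancestors $R$ is at most

$$C|W|\sum_{j\ge1}2^{-j}\min(2^{jn},N)\le CN^{1-1/n}|W|.$$

This is the source of the exponent in Theorem 4.1. Altogether,

$$\sum_{R\in\mathcal S}\big(\Delta_R(H)-\Delta_R(G)\big)_+\le C\big(p^{-1}N^{1-1/n}+\log(e/\varepsilon)\big)|Q|.\tag{4.5}$$

*Step 2: trees of type (b).* As in the classical proof of Sard's theorem, we slice. After rescaling, permuting coordinates and changing a sign, we may assume that $Q=Q_0$ and that (b) holds with $i=j=1$ and the plus sign.

Write $z=(z_1,z')$ and $G=(G_1,G')$. Define $g_s$ and $h_s$ on $\mathbb R^{n-1}$ by

$$G_1(g_s(z'),z')=s,\qquad h_s(z')=G'(g_s(z'),z').$$

There is $L_0=L_0(n)\ge1$ such that $G$ is $L_0$-Lipschitz, and $g_s(z')$ and $h_s(z')$ are $L_0$-Lipschitz in $s$ and in $z'$. Put

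$$L_1=L_0(2L_0)^{n-1},\qquad\omega=\delta/12,\qquad\delta'=\delta/(2L_0L_1).$$

Choose $j_0$ with $L_0\sqrt n\,2^{-j_0}\le\omega$. Let $p',\kappa'$ be the constants for dimension $n-1$ and $\delta'$. We now fix

$$p=p_1p',\qquad p_1=\omega^24^{-j_0(n-1)}.$$

Let $R=U\times R'$ have side $\ell$, and let $T$ run over the dyadic subcubes of $R'$ of side $2^{-j_0}\ell$. Let $S(R,T)$ be the set of $s$ such that $g_s(T)$ lies in $U$, at distance at least $\omega\ell$ from its ends. Then $|S(R,T)|\le L_0\ell$.

Let $s\in S(R,T)$. With probability at least $p_1$, a random box $U'\times B'$ in $R$ satisfies $B'\subset T$ and has one endpoint of $U'$ within $\omega\ell$ of each end of $U$. Given this event, $B'$ is a random box in $T$.

If $B'$ captures $y'$ for $h_s$, then $U'\times B'$ captures $(s,y')$ for $G$. To see this, deform $G$ linearly to $(s+z_1-g_s(z'),h_s(z'))$, and then deform $g_s$ to a constant in $\operatorname{int}U'$. Throughout, any solution has $z_1\in\operatorname{int}U'$ and $h_s(z')=y'$, so none lies on the boundary. Thus

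$$P_R^G(s,y')\ge p_1P_T^{h_s}(y').\tag{4.6}$$

The points $x\in R$ with $x_1$ within $3\omega\ell$ of an end of $U$ contribute mass $\delta|R|/2$ to $\nu_R^G$. Let $x$ be any other point of $R$ with $\|G(x)-(s,y')\|_\infty\le\varepsilon\ell$. Then

$$|x_1-g_s(x')|\le L_0\varepsilon\ell,\qquad\|h_s(x')-y'\|_\infty\le2L_0\varepsilon\ell.$$

Since we may assume $L_0\varepsilon\le\omega$, we have $s\in S(R,T)$ for the cube $T$ containing $x'$. These points therefore contribute to $\nu_R^G(s,y')$ at most

$$L_1\sum_{T:\,s\in S(R,T)}\nu_T^{h_s}(y'),$$

where $\nu_T^{h_s}$ is taken with the parameter $\varepsilon_1=2^{j_0+1}L_0\varepsilon$.

By (4.6), the subadditivity of $\min(\cdot,N)$ and the choice of $\delta'$,

$$\big(\Delta_R(G)-\delta|R|\big)_+\le L_1\sum_T\int_{S(R,T)}\big(\Delta_T(h_s;N,\varepsilon_1)-\delta'|T|\big)_+ds.$$

Each pair $(T,s)$ occurs for at most one $R$, and $s$ lies in the interval $G_1(Q_0)$, of length at most $L_0\sqrt n$.

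Apply the induction hypothesis to $h_s/L_0$. By (4.2), its parameters are $L_0^{n-1}N$ and $2^{j_0+1}\varepsilon$, which are admissible for small $\kappa$. Undoing the rescaling, we get

$$\sum_{R\in\mathcal S}\big(\Delta_R(G)-\delta|R|\big)_+\le C(n,\delta)\,\Gamma_n(N,\varepsilon)\,|Q|.\tag{4.7}$$

*Step 3: trees of type (a).* We prove (4.3) for $N\le N_*\mu^{-nk}$ by induction on $k$. The case $k=0$ was settled above.

For a tree of type (a), the map $G/\mu$ is 1-Lipschitz. The parameters $(\mu^nN,\varepsilon/\mu)$ are admissible if $\kappa\le\mu N_*$. Since $n\ge2$,

$$\Gamma_n(\mu^nN,\varepsilon/\mu)\le\mu^{6/5}\Gamma_n(N,\varepsilon).$$

By (4.2), (4.4) and the induction on $k$, the terms $(\Delta_R(G)-\delta|R|)_+$ from all trees of type (a) sum to at most $\frac12C_*\Gamma_n(N,\varepsilon)$.

The family $\mathcal B$ and the bounds (4.5) and (4.7) contribute at most $C'\Gamma_n(N,\varepsilon)$ in total, where $C'=C'(n,\delta)$ does not depend on $C_*$ or $k$. Taking $C_*=2C'$ completes the proof. □

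**Proof of Theorem 4.1.** The set $E$ lies in a ball of radius $C$, so we may assume that $t$ is large. Put

$$K=\lfloor\tfrac12\log_2t\rfloor,\qquad m=\lceil2\log_2K\rceil,\qquad\varepsilon=2^{-m},\qquad\delta=\tfrac1{20}.$$

The families

$$\mathcal F(N)=\{R\in\mathcal D(Q_0):\Delta_R(H;N,\varepsilon)>2\delta|R|\}$$

increase with $N$. Since $1/q\ge2/3>3/5$, Lemma 4.3 gives $C_2\ge1$ such that, for every dyadic cube $Q$,

$$\sum_{R\in\mathcal F(N),\,R\subset Q}|R|\le C_2N^{1/q}|Q|\qquad\text{when }K^{1/4}\le N\le K^{3/2}.\tag{4.8}$$

For any cube $R$, define the maximal multiplicity

$$M_R(y)=(2\sqrt n)^n\sup_{r>0}r^{-n}\big|\{x\in R:\|H(x)-y\|\le r\}\big|.$$

It increases with $R$. The Hardy–Littlewood inequality gives $|\{M_R>N\}|\le C|R|/N$. Moreover,

$$\nu_R(y')\le M_R(y)\qquad\text{if }\|y'-y\|\le3\sqrt n\,\varepsilon\ell(R).\tag{4.9}$$

*Step 1: discarded values.* Let $j_*=\lceil\frac12\log_2K\rceil$. For $0\le j<j_*$, put

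$$K_j=\lceil2^{-j-3}K\rceil,\qquad N_j=\big(K_j/(16C_2)\big)^q.$$

For large $K$, we have $\sum K_j\le K/2$, and (4.8) applies to each $N_j$.

Let $\mathcal Q_0=\{Q_0\}$. To form $\mathcal Q_{j+1}$, descend from each $Q\in\mathcal Q_j$ and stop at the $K_j$-th cube of $\mathcal F(N_j)$ strictly inside $Q$. By (4.8), the cubes of $\mathcal Q_j$ have total volume at most $16^{-j}$.

We discard $y$ in each of the following cases:

- $M_{3Q_0}(y)>N_0$;
- $M_Q(y)>N_j$ for some $j<j_*$ and $Q\in\mathcal Q_j$;
- $d(y,H(Q))\le\ell(Q)$ for some $Q\in\mathcal Q_{j_*}$.

The discarded values have measure at most

$$C\sum_{j<j_*}16^{-j}N_j^{-1}+C\,16^{-j_*}\le CK^{-q}.$$

Let $y\in E$ be a value that is not discarded, with $x$ and $\rho$ as in the theorem. Choose nested dyadic cubes $R_0\supset R_1\supset\cdots$ of consecutive generations containing $x$, with

$$t\rho/(2\sqrt n)<\ell(R_0)\le t\rho/\sqrt n.$$

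Then $R_0\subset\mathbb B[x,t\rho]$ and $\rho\le\ell(R_{K+m})$.

Call $k\in\{1,\dots,K\}$ *dense* if $R_k\in\mathcal F(M_{R_k}(y))$. We claim that fewer than $K/2$ indices are dense.

Indeed, if $R_K\subset Q\in\mathcal Q_j$, then every dense $R_k\subset Q$ belongs to $\mathcal F(N_j)$, because $M_{R_k}(y)\le M_Q(y)\le N_j$. So the descent from $Q$ towards $R_K$ reaches $\mathcal Q_{j+1}$ after passing at most $K_j$ dense cubes, provided that many remain. With $K/2$ dense indices, we would reach a cube of $\mathcal Q_{j_*}$ containing $R_K$. Then $y$ would have been discarded.

*Step 2: the other indices confine $x$ to small sets.* For a dyadic cube $R$ of side $\ell$, let $S_R$ be the union of its dyadic subcubes $R^*$ of side $\varepsilon\ell$ for which some $w$ satisfies:

- $d(w,H(R^*))\le\varepsilon\ell$;
- no box in $R$ captures $w$ with margin $\varepsilon\ell$;
- $M_R(w)\le N_0$ and $R\notin\mathcal F(M_R(w))$.

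If $k$ is not dense, then $R_{k+m}\subset S_{R_k}$, as we see by taking $w=y$.

We show that $|S_R|\le3\delta|R|$. Choose one $w$ for each $R^*$, and let $N\le N_0$ be the largest of the numbers $M_R(w)$. Then $\Delta_R(H;N,\varepsilon)\le2\delta|R|$.

Let $Y$ be the $\varepsilon\ell$-neighborhood of $H(S_R)$ in the maximum norm. Each $y'\in Y$ is within $3\sqrt n\,\varepsilon\ell$ of a chosen $w$. So $\nu_R\le N$ on $Y$, by (4.9).

If a box $B\subset R$ captures $y'\in Y$, then $d(y',H(\partial B))\le4\sqrt n\,\varepsilon\ell$; otherwise $B$ would capture $w$ with margin $\varepsilon\ell$. This neighborhood of $H(\partial B)$ has measure at most $C\varepsilon|R|$. Hence $\int_YP_R\le C\varepsilon|R|$, and

$$|S_R|\le\int_Y\nu_R\le\Delta_R+\frac Np\int_YP_R\le\big(2\delta+CK^{-1/2}\big)|R|\le3\delta|R|.$$

Now fix $R_0$, and consider the chain of cubes around a uniformly random point of $R_0$. Let $\chi_k$ be the indicator of $R_{k+m}\subset S_{R_k}$. It is determined by $R_{k+m}$, and its conditional mean given $R_k$ is at most $3\delta$. Hölder's inequality over the $m$ residue classes of $k$ gives

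$$\mathbb E\,4^{(\chi_1+\dots+\chi_K)/m}\le(1+9\delta)^{K/m}.$$

So $\sum\chi_k\ge K/2$ has probability at most $(3/4)^{K/m}$.

Our value $y$ is within $\ell(R_{K+m})$ of $H(R_{K+m})$, and $R_{K+m}$ lies in this event. Therefore the remaining values with a given $R_0$ have measure at most

$$C(3/4)^{K/m}|R_0|.\tag{4.10}$$

*Step 3: $R_0$ is not $\varepsilon$-flat.* Suppose it is. Let $A$ be the linear part of the approximating map, and write $\ell=\ell(R_0)$. On $3R_0$,

$$\|H(z)-y-A(z-x)\|\le3\varepsilon\ell.$$

If $\|Av\|\ge10\varepsilon$ for all unit vectors $v$, then the cube of side $\ell$ centred at $x$ captures $y$ with margin $\rho$. This contradicts $y\in E$.

Otherwise, take a unit vector $v$ with $\|Av\|<10\varepsilon$. Then $\|H-y\|\le9\varepsilon\ell$ on the $\varepsilon\ell$-neighborhood of the segment $[x,x+\ell v/2]$. This gives $M_{3Q_0}(y)\ge c/\varepsilon\ge cK^2>N_0$, so $y$ would have been discarded.

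Finally, we sum (4.10) over the cubes that are not $\varepsilon$-flat. By (2.1),

$$|E|\le CK^{-q}+C\varepsilon^{-2n-2}(3/4)^{K/m}\le CK^{-q}.\qquad\square$$

## 5. Optimality of the exponent

**Theorem 5.1.** *Let $n\ge3$ and $0<\varepsilon\le1/2$. There is a 1-Lipschitz map $H:\mathbb R^n\to\mathbb R^n$ such that*

$$\big|\{y\in\mathbb B\setminus H(\mathbb R^n):\ d(y,H(\mathbb B))\le\varepsilon\}\big|\ge c\big(\log(1/\varepsilon)\big)^{-n/(n-1)}.$$

The construction is self-similar, like Kaufman's singular map [14]. It removes the degree around many small holes through a branching system of thin tubes. Carrying degree along tubes goes back to the dipoles of Brezis, Coron and Lieb [5]. The logarithmic cost of critical branching also appears in Bethuel's work [3].

**Proof.** Put $K=\lceil n\log_2(1/\varepsilon)\rceil$ and $\sigma=c_1K^{-1/(n-1)}$, with $c_1=c_1(n)$ small.

*Step 1: cells and stems.* Let $\vartheta=2^{-1/n}$, and let $R_*$ be the box centred at $0$ with sides $1,\vartheta,\dots,\vartheta^{n-1}$. Bisecting the longest side gives two boxes similar to $R_*$. By repeating this, we obtain $2^k$ *cells* of generation $k$, each with longest side $\ell=\vartheta^k$. We use generations $0,\dots,K$.

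For a cell $R$, let $a_R$ be the centre of its parent. It is the centre of a face of $R$ perpendicular to the shortest side. For $R_*$, choose such a face centre.

The *stem* $\gamma_R=[a_R,z_R]$ lies in the hyperplane that bisects $R$. So $\gamma_R$ misses the interior of every other cell of the same or a later generation. The stems of the two children of $R$ lie in $\frac12R$.

Put $r_R=\sigma\ell(R)$, and let $V_R$ be the closed $\sqrt n\,r_R$-neighborhood of $\gamma_R$. A cell $P$ is *blocked* if $\frac34P$ meets $V_R$ for some cell $R\ne P$ of the same or an earlier generation. In that case $\ell(P)\le Cr_R$, so $P$ lies within $Cr_R$ of $\gamma_R$. For small $c_1$, the union of the blocked cells therefore has volume at most

$$C\sum_{k\le K}2^k\sigma^{n-1}\vartheta^{kn}=C(K+1)\sigma^{n-1}\le\tfrac12|R_*|.$$

A cell is *live* if neither it nor any ancestor is blocked. The live cells of generation $K$ are called *leaves*. They fill at least half of $R_*$. A cell is *active* if it is $R_*$ or a child of a live cell.

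*Step 2: heads and tubes.* The *head* of an active cell $R$ is $\frac12R$ if $R$ is a leaf, and $z_R+[-r_R,r_R]^n$ otherwise. Its *tube* is the prism along $\gamma_R$ with cross-section $[-r_R,r_R]^{n-1}$, running from the parent's head to the head of $R$. The tube of $R_*$ starts on $\partial R_*$. The ends of a tube are its *windows*.

If $P$ is live, the heads and tubes of its children lie in $\frac34P$. They therefore avoid all pieces of earlier generations, except that the two tubes are attached to opposite faces of the head of $P$. So all the pieces meet only in windows.

We define a map $\Phi:R_*\to\mathbb R^n$ that is the identity outside the pieces.

*Step 3: the map on a tube.* Take a Lipschitz map $w_R:[-1,1]^{n-1}\to\partial R$ that sends the boundary to $a_R$ and has degree $-1$.Here the square is oriented as the window on the boundary of the head of $R$. The opposite window, as part of the boundary of the parent's head, then gives degree $+1$. We obtain all the $w_R$ from one model by similarities.

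For $x$ in the tube, let $v$ be its transversal part and $s=\|v\|_\infty/r_R$. Put

$$\Phi(x)=\begin{cases}w_R(2v/r_R),&s\le1/2,\\ a_R+(2s-1)(x-a_R),&s\ge1/2.\end{cases}$$

This map is $C/\sigma$-Lipschitz and is the identity on the lateral boundary. Its values lie in $\partial R$ or in the convex hull of $a_R$ and the tube.

*Step 4: the map on a head.* The boundary values are now fixed. We extend them with Lipschitz constant $C/\sigma$, in three cases.

(i) *$R$ is blocked.* The boundary values lie in $R$. Extend them by coning to $z_R$.

(ii) *$R$ is live and has children $R_\pm$.* In the coordinate $\zeta=(x-z_R)/r_R$, the boundary map has the form

$$\Phi_0(\zeta)+r_R\,\theta(\zeta)\,\zeta .$$

Here $0\le\theta\le1$, and the Lipschitz maps $\Phi_0$ and $\theta$ do not depend on $\sigma$. The map $\Phi_0$ takes values in $Z=\partial R_-\cup\partial R_+$, and in $\gamma_R$ wherever $\theta>0$. Its homology class is

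$$[\partial R_-]+[\partial R_+]-[\partial R]=0.$$

The polyhedron $Z$ is homotopy equivalent to a wedge of two $(n-1)$-spheres. Since $n\ge3$, the Hurewicz theorem shows that $\Phi_0$ is null-homotopic. So it has a Lipschitz extension into $Z$, and up to similarity only finitely many such extensions are needed.

Remove the term $r_R\theta\zeta$ linearly across the collar $1/2\le\|\zeta\|_\infty\le1$, and use the extension inside. The values lie in $Z\cup V_R$.

(iii) *$R$ is a leaf.* The boundary map $\Phi_\sigma$ takes values in $R\setminus\operatorname{int}\frac12R$. It is the identity off the window, and its degree around $z_R$ is $1-1=0$.

Fix a small $\sigma_0=\sigma_0(n)$; we may assume $\sigma\le\sigma_0$. By Hopf's theorem, $\Phi_{\sigma_0}$ has a Lipschitz extension from $\frac12R$ into $R\setminus\operatorname{int}\frac12R$, which we take from a fixed model.

Let $\psi$ be the homeomorphism of $\partial(\frac12R)$ that dilates the $\sigma$-window onto the $\sigma_0$-window, is the identity outside the $2\sigma_0$-window, and is radially affine in between. It is $C/\sigma$-Lipschitz, and

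$$\|\Phi_\sigma-\Phi_{\sigma_0}\circ\psi\|\le C\sigma_0\ell(R).$$

Interpolate linearly between these two maps across a collar of width comparable to $\ell(R)$. Inside, use the fixed extension composed with the cone over $\psi$. For small $\sigma_0$, the values lie in $R\setminus\frac14R$.

*Step 5: conclusion.* The map $\Phi$ is continuous, and is $C/\sigma$-Lipschitz on each of finitely many polyhedral pieces. So it is $C/\sigma$-Lipschitz on $R_*$.

Let $R$ be a leaf. The identity part of $\Phi$, and the tube and head of $R$, all omit $\frac14R$. The other pieces take values in boundaries of cells, in sets $V_{R'}$ with $R'\ne R$, in blocked cells, or in other leaves. None of these meets $\frac14R$. So $\Phi$ omits $\frac14R$, although it attains the point $a_R\in R$.

Let $\pi$ be the projection onto $R_*$, and put

$$H(x)=c\,\sigma\,\Phi(\pi(\sqrt n\,x)).$$

For small $c$, this map is 1-Lipschitz, and $H(\mathbb R^n)=H(\mathbb B)$. As $R$ runs over the leaves, the sets $c\sigma(\frac14R)$ lie in $\mathbb B$ and are omitted by $H$. Their points are within $\vartheta^K\le\varepsilon$ of $H(\mathbb B)$. Their total measure is at least a dimensional constant times $\sigma^n=c_1^nK^{-n/(n-1)}$. □

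## 6. Concluding remarks

For generalized equations with a maximal monotone part and bounded data in dimension $n\ge3$, the regularity hypothesis in the Kantorovich and Smale tests can be dropped outside an exceptional set of right-hand sides. We have determined the order of the measure of this set in the worst case.

The results have limits. They bound the exceptional set, but do not decide whether a given $y$ belongs to it. The constants depend on the dimension, and we have not tracked this dependence. The lower bound uses a general maximal monotone $F$. We do not know whether the same exponent is optimal when $F$ is the normal cone mapping of a convex set and $f$ is smooth.
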